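# POLYNOMIAL TRENDS, POSITIVE COLUMN SUMS, AND THE DEGREE OF MARKOV MOVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In logistic regression with a linear trend on $c$ equally spaced levels, moves of degree four connect all tables with the same sufficient statistics when the column sums are positive. An example shows that no bounded degree is enough once a quadratic term is added. For a polynomial trend of any fixed degree $k\ge2$, the degree required in the worst case over positive column sums is shown to have exact order $c^{(k-1)^2/k}$. The same order holds for the generators of the toric ideal of polynomial Poisson regression, and for the largest gaps met in sequential importance sampling.

*Key words and phrases.* Contingency table, logistic regression, Markov basis, moment curve, toric ideal.

## 1. Introduction

This paper determines how much of the connectivity theorem of Chen, Dinwoodie, Dobra, and Huber (2005) survives when the straight line in a logistic regression is replaced by a polynomial.

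An exact test for such a model averages over the set $S_0$ of $2\times c$ tables with the observed column sums and sufficient statistics. A Markov chain can compute the average if its moves connect $S_0$ (Diaconis and Sturmfels (1998)). For a linear trend, the moves that work for all column sums are the homogeneous primitive partition identities of Diaconis, Graham, and Sturmfels (1996), and their degree grows linearly in $c$. Theorem 3.1 of Chen *et al.* (2005) says that degree four is enough if no column is empty. It is also enough in general, provided the bottom entry of an empty column may fall to $-1$. Their Proposition 4.1 deduces that, with positive column sums, the feasible values of the first cell form an interval. Hara, Takemura, and Yoshida (2010) proved connectivity in degree four for two covariates with positive column sums, still with a linear predictor.

A usual next step in fitting a dose or age effect is to add a quadratic or cubic term. With a trend of degree $k$, the moves become Prouhet–Tarry–Escott identities, in which two multisets of levels have equal power sums up to order $k$. The underlying configuration is the vertex set of a cyclic polytope. Hibi, Higashitani, Katthän, and Okazaki (2012) studied normality of its semigroup ring. Keevash and Lim (2026) give a lower bound for the number of basic summands needed to decompose such an identity, which is a different question from the degree of the moves. We know of no earlier determination of the degree needed for $k\ge2$, with positive column sums or in the Poisson model.

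The main result is Theorem 3.1 below. For fixed $k\ge 2$, the degree needed to connect every $S_0$ with positive column sums has order
$$c^{\gamma},\qquad \gamma=\frac{(k-1)^2}{k}.$$
This is $c^{1/2}$ for a quadratic trend and $c^{4/3}$ for a cubic. So bounded degree is special to the straight line, and allowing negative entries in the bottom row does not restore it. Positivity still helps a great deal, because with empty columns the degree can be of order $c^{k(k+1)/2}$.

The lower bound comes from one explicit table, given in §3. The matching upper bound is proved in §4. In §5 we apply both bounds to sequential importance sampling (SIS).

## 2. Notation and Examples

Label the columns $t=0,\dots,c-1$, and let $c_t$ be the sum of column $t$. A table is determined by its top row $x$, the numbers of successes. Put
$$v(t)=(1,t,\dots,t^k)',$$
with coordinates numbered $0,\dots,k$, and let $A_0$ be the matrix with columns $v(t)$. The model says that the log odds of success in column $t$ is $\theta\cdot v(t)$. The conditional sample space is
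$$S_0=\{x\in Z^c:\ 0\le x_t\le c_t,\ A_0x=A_0x^{\rm obs}\}.$$

A *move* is an integer vector $z$ with $A_0z=0$. It is added to the top row and subtracted from the bottom row. Its *degree* is the number of $+$'s in the two rows, which is $|z|=\sum_t|z_t|$. Let $P_k$ be the real polynomials of degree at most $k$. Then $z$ is a move exactly when $\sum_t z_tf(t)=0$ for all $f\in P_k$, so translating the column labels does not change the moves. We write $e_t$ for the unit vector of column $t$.

Let $D_k(c)$ be the least $D$ such that the moves of degree at most $D$ connect every $S_0$ whose column sums are all positive. The theorem of Chen *et al.* gives $D_1(c)\le4$.

**Example 2.1** (Quadratic Trend). Take $k=2$ and six columns, each with sum 6. The tables
$$\begin{array}{|c|c|c|c|c|c|}\hline 4&4&0&0&0&1\\\hline 2&2&6&6&6&5\\\hline\end{array}\ ,\qquad \begin{array}{|c|c|c|c|c|c|}\hline 6&0&1&1&1&0\\\hline 0&6&5&5&5&6\\\hline\end{array}$$
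both have $A_0x=(9,9,29)'$. Any table with these statistics has $\sum x_t\binom t2=10$. The only ways to reach 10 with $\sum tx_t\le9$ are $\binom52$ and $\binom42+\binom32+\binom22$. Hence $S_0$ consists of these two tables. A move of degree 10 is needed, and the first cell skips the value 5.

**Example 2.2** (Empty Columns). Let the only nonempty columns be $t_i=2^in+4^i$, for $0\le i\le k+1$. The moves on these columns are the multiples of one primitive vector $z$, proportional to
$$V_i=(-1)^i\prod_{j<l,\ \ j,l\ne i}(t_l-t_j).$$
Since $t_l-t_j=(2^l-2^j)(n+2^l+2^j)$, the greatest common divisor of the differences for two distinct pairs is bounded independently of $n$. Each difference is absent from some $V_i$, so $\gcd_i V_i$ is also bounded. Thus $|z|$ has order $n^{k(k+1)/2}$. With column sums $|z_t|$, the positive and negative parts of $z$ are the only two tables in their sample space. Without positivity, moves of degree of order $c^{k(k+1)/2}$ are therefore unavoidable.

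## 3. Polynomial Logistic Regression

From now on $k\ge2$ is fixed. The following table generalizes Example 2.1. It has many successes in the first $k$ columns and a single success in the last.

**Proposition 3.1.** Let $L=c-1\ge k+1$. Let $x_t=Q$ for $t<k$, let $x_L=1$, and let $x_t=0$ otherwise. Every nonnegative integer vector $y\ne x$ with $A_0y=A_0x$ satisfies
$$|y_0-x_0|\ \ge\ \frac1{2k}\binom{L-1}{k-1}^{(k-1)/k}.$$
If $Q$ is large and all column sums are $2Q$, then $S_0$ contains such a $y$.

*Proof.* Testing $y-x$ against the polynomial $\binom tk$ gives
$$\sum_{t\ge k}y_t\binom tk=\binom Lk. \tag{1}$$
If $y_L>0$, then $y$ and $x$ agree in all columns $t\ge k$, and hence everywhere. So $y_L=0$.

The polynomial $\binom{t-1}{k-1}(1-t/L)$ vanishes at $1,\dots,k-1$ and at $L$, and it is $\pm1$ at $0$. Therefore
$$|y_0-x_0|=\sum_{k\le t<L}y_t\binom{t-1}{k-1}\Big(1-\frac tL\Big). \tag{2}$$

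Set aside one success in the last occupied column of $y$. The other successes in columns $t\ge k$ contribute at least $\binom Lk-\binom{L-1}k=\binom{L-1}{k-1}$ to (1), and each has $\binom tk\le\frac12\binom Lk$. Since
$$\binom Lk-\binom tk\le(L-t)\binom{L-1}{k-1}=k\Big(1-\frac tL\Big)\binom Lk,$$
each has $1-t/L\ge1/(2k)$. Also $\binom tk\ge(t/k)^k$ gives $\binom{t-1}{k-1}\ge\binom tk^{(k-1)/k}$. The bound now follows from (2) and the subadditivity of $u\mapsto u^{(k-1)/k}$.

For the last assertion take $y_k=\binom Lk$, and $y_t=0$ for $t>k$. The equations $\sum_t(y_t-x_t)\binom tr=0$ for $r<k$ are triangular with unit diagonal in the remaining unknowns $y_t-x_t$. Their solution is integral and independent of $Q$. □

The success in the last column must move at least one step, and this releases about $L^{k-1}$ in (1). Absorbing that amount requires carrying successes out to distance about $L^{(k-1)/k}$, which changes the first columns by about $L^\gamma$. This is the loss familiar from the greedy step in Waring's problem. The theorem says that no table is worse by more than a constant factor.

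**Theorem 3.1.** For each $k\ge2$ there is a constant $C_k$ such that, for $c\ge k+2$,
$$\frac1k\binom{c-2}{k-1}^{(k-1)/k}\ \le\ D_k(c)\ \le\ C_k\,c^{(k-1)^2/k}.$$
Both sides have order $c^{(k-1)^2/k}$.

*Proof.* A move has $|z|\ge2|z_0|$, so Proposition 3.1 gives the lower bound. The upper bound follows by induction on $|y-x|$ from the next proposition. □

**Proposition 3.2.** Suppose all column sums are positive, and $x,y\in S_0$ satisfy $|y-x|>C_kc^\gamma$. Then some $w\in S_0$ has $|w-x|<|y-x|$ and $|w-y|<|y-x|$.

The proof is in §4. We first record two consequences of the theorem.

**Corollary 3.1.**

(a) For arbitrary column sums, moves of degree at most $C_kc^\gamma$ connect any two tables in $S_0$ if the bottom entry of each empty column may be $-1$. The lower bound of Theorem 3.1 holds even if all bottom entries may be arbitrarily negative.

(b) The largest degree of a minimal generator of the toric ideal $I_{A_0}$, the ideal of polynomial Poisson regression, has order $c^\gamma$.

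*Proof.* For (a), replace each $c_t=0$ by 1, as in Chen *et al.* (2005), and note that the inequality in Proposition 3.1 uses only $y\ge0$. For (b), take every column sum equal to the total count, so that the upper bounds on $x$ are vacuous. By Diaconis and Sturmfels (1998), a set of moves connects all these sample spaces exactly when its binomials generate $I_{A_0}$. The binomial of $z$ has degree $|z|/2$. □

## 4. Splitting a Move

The plan is to apply part of $y-x$ to $x$, while a bounded number of successes or failures slide through the intermediate columns. A fixed point argument makes the sufficient statistics nearly right. Changes in a few further columns make them exactly right.

Suppose Proposition 3.2 is false. Then there is a sequence of pairs $x,y$ for which no $w$ exists and $N/c^\gamma\to\infty$, where $z=y-x$ and $N=|z|$. Keep only the smallest interval $I$ of columns containing the support of $z$, and let $L+1$ be its size. Then $N/L^\gamma\to\infty$.

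We also have $L\to\infty$. For fixed $L$, Dickson's lemma shows that all but finitely many moves are sums $z'+z''$ of nonzero moves with $|z|=|z'|+|z''|$, and then $w=x+z'$ would serve.

The symbols $O$ and $o$ refer to this sequence. Estimates involving a polynomial $f\in P_k$ are uniform in $f$. Choose an integer $R$ with
$$L^{(k-1)/k}=o(R),\qquad R^{k-1}=o(N),\qquad R=o(L).$$
It follows that
$$L^{r-1}=o(R^r)\ \ (1\le r\le k),\qquad L^{k-2}+\log R+L^{k-1}/R=o(N). \tag{3}$$

Break $z$ into $N$ *units*, so that $z=\sum_j\epsilon_je_{p_j}$, where $\epsilon_j$ is the sign of $z_{p_j}$. For real weights $\lambda_j$ put
$$U(\lambda)=\sum_j\lambda_j\epsilon_jv(p_j).$$
Thus $U(\mathbf 1)=0$. For $f=\sum f_rt^r\in P_k$ put
$$\|f\|=\sum_t|z_t||f(t)|,\qquad J(f)=\sum_r|f_r|.$$

The first lemma chooses a good origin, using Auerbach's maximal volume argument. It does not assume that $z$ is a move, because it will also be applied to a part of $z$.

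**Lemma 4.1.** Let $z$ be a nonzero integer vector with $n$ units. There is a column $a$ in its support, called a *center*, such that for each $f\in P_k$ at least $n/(k+1)$ units have $|f(p_j)|\ge|f(a)|/(k+1)$. If $a$ is the origin and $b=\sum z_tv(t)$, then
$$nJ(f)\le C\Big(\|f\|+J(f)\max_{r\le k-2}|b_r|+|f_kb_{k-1}|\Big),$$
where $C$ depends only on $k$.

*Proof.* Repeatedly remove a set of units whose vectors $v(p_j)$ form a basis of maximal volume for the span of those still present. There are at least $n/(k+1)$ rounds. Let $a$ be the column of a unit removed in the last round. By Cramer's rule, $v(a)$ is a combination of each round's basis with coefficients in $[-1,1]$. This proves the first assertion.

Put $J_t(f)=\sum_r|f^{(r)}(t)|/r!$. Applying the first assertion to each derivative gives
$$nJ(f)\le(k+1)^2\sum_t|z_t|J_t(f).$$
Fix an integer $t$, and obtain $g$ from $f$ by deleting the monic linear factors whose roots $\alpha$ satisfy $|\alpha-t|<1/2$. If $\ell$ is the leading coefficient of $f$, then
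$$J_t(f)\le|\ell|\prod_\alpha(1+|t-\alpha|)\le3^k|g(t)|.$$

We have $g=f$ for all but at most $k$ values of $t$. For an exceptional $t$, the polynomial $g$ has degree below $k$, and $g_{k-1}$ is $0$ or $f_k$. Moreover $|g(u)|\le2^k|f(u)|$ at every integer $u\ne t$. Landau's inequality $|\ell|\prod\max(1,|\alpha|)\le J(f)$ gives $J(g)\le2^kJ(f)$. The proof is completed by
$$|z_tg(t)|\le\sum_{u\ne t}|z_ug(u)|+\Big|\sum_{r<k}g_rb_r\Big|.\qquad\square$$

Call a weight *fractional* if it lies strictly between 0 and 1. The next lemma is a standard fact of parametric linear programming.

**Lemma 4.2.** For any set of units there is a continuous map $\Psi$ from the cube of weights $0\le\lambda_j\le1$ to itself that preserves $U(\lambda)$ and $\sum\lambda_j$, and whose values have at most $k+2$ fractional weights.

*Proof.* Let $V(\lambda)=(U(\lambda),\sum\lambda_j)$, and choose a cost vector orthogonal to no circuit of $V$. Each fiber of $V$ in the cube has a unique cheapest point. This point is a vertex of the fiber, so it has at most $k+2$ fractional weights. By complementary slackness, the cheapest points form a union of closed faces of the cube. On this compact set $V$ is injective, so its inverse is continuous. Let $\Psi$ be $V$ followed by that inverse. □

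Let $\Lambda$ be the lattice generated by all the $v(t)$, $t\in Z$. The third lemma provides the columns used for the final correction. It is an elementary relative of the Hilbert–Kamke problem, and it uses a variant of Prouhet's product construction.

**Lemma 4.3.** Fix $K$. For large $R$ there is a set $T\subset\{1,\dots,R\}$, with $|T|=O(\log R)$ and $\sum_{t\in T}t=O(R)$, that has the following property. Every $\xi\in\Lambda+\frac12\sum_Tv(t)$ with $|\xi_r|\le KR^r$ for all $r$ has the form $\sum_T\pm\frac12v(t)$.

*Proof.* We may assume $K\ge2^k(k+1)$. Define polynomials by $u_0=1$ and
$$u_{r+1}=u_r\cdot(-1+X^{d+1}+X^{3d}-X^{4d}),\qquad d=\deg u_r+2.$$
The last factor has value 0 and derivative 1 at $X=1$. So the coefficients of $u_r$ are $0,\pm1$, and any shift $\sum a_tX^t$ of $u_r$ satisfies
$$\sum_ta_t\binom ti=0\ \ (i<r),\qquad \sum_ta_t\binom tr=1. \tag{4}$$
Put $Q=\deg u_k+2$. Let $\mathcal B(s)$ be the box $|\xi_r|\le s^r$, $0\le r\le k$.

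*Coarse columns.* Fix $k+1$ distinct numbers in $(\frac12,1)$. For each of them, take the $n$ multiples of $Q$ nearest to $s$ times that number, and call the resulting set $T(s)$. After coordinate $r$ is divided by $s^r$, the zonotope $\sum_{T(s)}[-\frac12,\frac12]v(t)$ converges, as $s\to\infty$, to $n$ times a fixed parallelepiped with 0 in its interior. So there are constants $n,s_0$ such that, for $s\ge s_0$, the set $T(s)$ lies in $(s/2,s]$ and its zonotope contains $K\mathcal B(s)$.

Each point of the zonotope has a representation with all but $k+1$ coefficients equal to $\pm\frac12$. Rounding the others leaves a remainder in $(k+1)\mathcal B(s)\subset K\mathcal B(s/2)$. Using $T(R),T(R/2),\dots$ in turn reduces $\xi$ to a remainder in the fixed box $K\mathcal B(s_0)$.

*Fine columns.* Add to $T$ the supports of $2n_r$ shifts of $u_r$, for $r=0,\dots,k$. Choose these supports to be disjoint and to avoid the multiples of $Q$. Each shift can contribute $\pm\frac12\sum a_tv(t)$.

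Work in the coordinates given by the polynomials $\binom ti$. By (4), the shifts of $u_r$ can change coordinate $r$ by any integer in $[-n_r,n_r]$ without affecting earlier coordinates. After coordinates $0,\dots,r-1$ have been cleared, coordinate $r$ of the remainder is an integer, by (4) and the coset condition on $\xi$. It is bounded in terms of $K$, $s_0$ and the shifts of lower order. So $n_0,n_1,\dots,n_k$ can be chosen successively, independently of $R$, to clear all coordinates. □

Put $m=2k+6$. Let $\Omega$ be the set of $\lambda\in[0,1]^N$ with at most $m$ fractional weights, and put
$$\Delta(\lambda)=\max_j\ \min(\lambda_j,1-\lambda_j)\,|p_j|^k.$$
The next lemma reduces the search for $w$ to a continuous equation. It is the only place where positive column sums are used.

**Lemma 4.4.** Take any column of $I$ as origin. There is a continuous map $E:\Omega\to\mathbf R^{k+1}$ satisfying, uniformly in $\lambda$,
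$$E_0=O(\log R),\qquad E_r=O\big(R^r+\Delta(\lambda)^{r/k}\big)\ \ (0<r<k),\qquad E_k=O(R^k),$$
with the following property. If $U(\lambda)+E(\lambda)=0$, then some $w\in S_0$ satisfies
$$\Big|w-x-\sum_j\lambda_j\epsilon_je_{p_j}\Big|=O(\log R).$$

*Proof.* Call an integer vector $w$ *admissible* if $0\le w_t\le c_t$ for all $t$. Put $\sigma_w(t)=1$ if $w_t<c_t$, and $\sigma_w(t)=-1$ otherwise. Since $c_t\ge1$, adding $\sigma_w(t)$ in column $t$ preserves admissibility.

Let $H=m+3m2^m$. Let $\bar\sigma_w(t)$ be a sign that $\sigma_w$ takes on at least $H$ columns of $I$ within distance $2H$ of $t$.

Take $T$ from Lemma 4.3, for a constant $K$ depending only on $k$ that is specified below. Replace $T$ by $-T$ if necessary, so that $T\subset I$. Put
$$\beta(w)=\tfrac12\sum_{t\in T}\sigma_w(t)v(t).$$

For $\omega\in\{0,1\}^N$, the vector $x^\omega=x+\sum\omega_j\epsilon_je_{p_j}$ lies between $x$ and $y$, so it is admissible. Give it the weight
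$$\pi_\omega(\lambda)=\prod_{\omega_j=1}\lambda_j\prod_{\omega_j=0}(1-\lambda_j),$$
and call $\omega$ *active* if this is positive. At most $2^m$ vertices are active, and their vectors $x^\omega$ differ pairwise in at most $m$ columns.

*Sliding one unit.* Consider a unit $j$ with $p=p_j>0$. Units with $p_j<0$ are treated by reflection. A *flow* is a vector $g\in[0,1]^p$, and its effect on a table is
$$\partial g=\sum_{i=1}^pg_i(e_i-e_{i-1}).$$

Given $\omega$, divide $1,\dots,p$ into blocks by cutting after each $t<p$ with $\bar\sigma_{x^\omega}(t)=\epsilon_j$. Define $g^\omega(s)$, for $s\ge0$, by raising the coordinates from 0 to 1, one at a time and at unit speed. The blocks are taken from left to right, and each block is filled from right to left. Then $\lfloor g^\omega(s)\rfloor$ is the indicator of an initial interval together with at most one other interval. Hence $\epsilon_j\partial\lfloor g^\omega(s)\rfloor$ has at most three nonzero entries in columns $0<t<p$. By the order of filling, each of them equals $\bar\sigma_{x^\omega}(t)$.

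As $s$ runs from 0 to $2^Np$, the coordinatewise maximum
$$\max_\omega\,g^\omega\big(s\,\pi_\omega(\lambda)\big)$$
increases continuously from $\mathbf 0$ to $\mathbf 1$. Exactly one flow $g=g^j(\lambda)$ on this path satisfies
$$\sum_ig_i\big(i^k-(i-1)^k\big)=\lambda_jp^k. \tag{5}$$
By uniqueness and compactness it depends continuously on $\lambda$. It has at most $2^m$ fractional coordinates.

Each nonzero entry of $\partial\lfloor g\rfloor$ in a column $0<t<p$ is also an entry of $\partial\lfloor g^\omega(s\pi_\omega)\rfloor$ for some active $\omega$. So $\epsilon_j\partial\lfloor g\rfloor$ has at most $3\cdot2^m$ such entries, and each equals $\bar\sigma_{x^\omega}(t)$ for an active $\omega$.

*Definition of $E$.* Put $\eta_j=\epsilon_j(\lambda_je_0+\partial g^j)$, omitting the flow if $p_j=0$, and put
$$\delta_j=A_0\eta_j-\lambda_j\epsilon_jv(p_j).$$
If $\lambda_j$ is 0 or 1, then $\eta_j=\lambda_j\epsilon_je_{p_j}$ and $\delta_j=0$. Coordinates $0$ and $k$ of $\delta_j$ always vanish.

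For $0<r<k$, regard $g$ as a step function on $[0,p]$, and put $h=\lambda_j^{1/k}p$. By (5), $\int g(u)ku^{k-1}du=h^k$. Splitting the range at $u=h$ gives $\int g(u)ru^{r-1}du\le2h^r$. Also $\lambda_jp^r\le h^r$, so coordinate $r$ of $\delta_j$ is at most $2h^r$ in absolute value. The same argument applies to $\mathbf 1-g$ and $1-\lambda_j$, so this coordinate is at most $2\Delta(\lambda)^{r/k}$ in absolute value. Therefore
$$E(\lambda)=\sum_\omega\pi_\omega(\lambda)\beta(x^\omega)+\sum_j\delta_j$$
is continuous and has the stated bounds.

*Construction of $w$.* Suppose $U(\lambda)+E(\lambda)=0$, which means
$$A_0\sum_j\eta_j=-\sum_\omega\pi_\omega\beta(x^\omega).$$
For each fractional unit, round its flow down and delete the entry of $\eta_j$ in column 0. This turns $x+\sum\eta_j$ into an active $x^\omega$ plus at most $3m2^m$ entries $\pm1$.

Each extra entry, in column $t$ say, equals $\bar\sigma_{x^{\omega'}}(t)$ for some active $\omega'$. Thus $\sigma_{x^\omega}$ takes this sign on at least $H-m=3m2^m$ columns within distance $2H$ of $t$. Shift the extra entries to distinct columns of this kind. The result $w'$ is admissible.

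These alterations change the statistic of order 0 by $O(1)$, and the statistic of order $r\ge1$ by $O(L^{r-1})=o(R^r)$. Furthermore $w'$ differs from every active $x^\omega$ in $O(1)$ columns. Coordinate $r$ of $\beta(w')-\sum\pi_\omega\beta(x^\omega)$ is therefore $O(R^r)$. The constants in this paragraph depend only on $k$, and not on $T$. They determine a $K$ for which
$$\xi=-A_0(w'-x)-\beta(w')$$
satisfies $|\xi_r|\le KR^r$.

The vector $\xi$ lies in the coset required by Lemma 4.3, so $\xi=\frac12\sum_T\chi_tv(t)$ with $\chi_t=\pm1$. Put
$$w=w'+\sum_{t\in T}\tfrac12\big(\sigma_{w'}(t)+\chi_t\big)e_t.$$
Each added entry is $0$ or $\sigma_{w'}(t)$, so $w$ is admissible. Also $A_0w=A_0x$. The distance bound follows from $|T|=O(\log R)$. □

The table in Lemma 4.4 satisfies
$$|w-x|\le\sum\lambda_j+O(\log R),\qquad |w-y|\le\sum(1-\lambda_j)+O(\log R).$$
We will have a contradiction once we solve $U(\lambda)+E(\lambda)=0$ with both sums at least a fixed fraction of $N$.

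We use the following form of convex duality. Let $\kappa=(0,\dots,0,1)'$. For a set $\mathcal J$ of units and a number $B\ge0$, the function
$$\|f\|_*=\sum_{j\in\mathcal J}|f(p_j)|+B|f_k|$$
is the support function of the set of vectors $U(\mu)+\zeta\kappa$, with $\mu$ supported on $\mathcal J$, $|\mu_j|\le1$ and $|\zeta|\le B$. Suppose positive numbers $h_r$ satisfy
$$h_r|f_r|=o(\|f\|_*)\qquad(0\le r\le k). \tag{6}$$
Then the set eventually contains $4(k+1)h_r$ times the $r$th coordinate vector, for every $r$. Choosing preimages gives a linear map $q\mapsto(\mu(q),\zeta(q))$ such that, on the box $|q_r|\le h_r$,
$$U(\mu)+\zeta\kappa=q,\qquad|\mu_j|\le\tfrac14,\qquad|\zeta|\le B. \tag{7}$$

*Proof of Proposition 3.2.* Put the origin at a center of $z$. Lemma 4.1, with $b=0$, gives
$$NJ(f)=O(\|f\|). \tag{8}$$
Some unit has $|p_j|\ge L/2$. Evaluating $f$ there and using (3) and (8) gives
$$L^k|f_k|=O\big(\|f\|+L^{k-1}|f_{k-1}|\big). \tag{9}$$
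After passing to a subsequence, one of two cases holds.

**Case 1: $L^{k-1}|f_{k-1}|=o(\|f\|)$ uniformly in $f$.**

Let $h_r$ be the bound on $|E_r|$ from Lemma 4.4. Thus $h_0=O(\log R)$, $h_r=O(L^r)$ for $0<r<k$, and $h_k=O(R^k)$. Take $\mathcal J$ to be all the units and $B=0$. Condition (6) holds for $r\le k-2$ by (3) and (8), for $r=k-1$ by assumption, and for $r=k$ by (9).

Put $\lambda(q)=\Psi(\frac12\mathbf 1+\mu(q))$, so that $U(\lambda(q))=q$. The map $q\mapsto-E(\lambda(q))$ takes the box to itself, so it has a fixed point by Brouwer's theorem. At that point $U+E=0$ and $N/4\le\sum\lambda_j\le3N/4$. This is the required contradiction.

**Case 2: some $f$ has $f_{k-1}=1$ and $\|f\|=O(L^{k-1})$.**

Here the error in the statistic of order $k-1$ may be too large to cancel linearly. We locate a cluster of units that can correct the lower statistics, and treat order $k-1$ by an intermediate value argument.

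*Step 1: the cluster.* By (3), (8) and (9), we have $f_r=o(R)$ for $r\le k-2$, and $f_k=O(1/L)$. Rouché's theorem shows that $f$ has exactly $k-1$ roots in $|t|<R/4$. If $f_k\ne0$, the remaining root $\rho$ is real, and the sum of the roots shows that $1/\rho=O(1/L)$. If $f_k=0$, put $\rho=\infty$. Up to a factor tending to 1, $f$ equals
$$F(t)=(1-t/\rho)\,\varphi(t),$$
where $\varphi$ is real and monic of degree $k-1$, with all roots in $|t|<R/4$. So $\|F\|=O(L^{k-1})$.

Call a column or a unit *near* if its position has absolute value at most $R/2$, and *far* otherwise. In far columns $|\varphi(t)|\ge|t/2|^{k-1}$.

Since the origin is a center, at least $N/(k+1)$ units have $|1-p_j/\rho|\ge1/(k+1)$. Only $O(\|F\|/R^{k-1})=o(N)$ of these can be far. So the number $n$ of near units is at least a fixed fraction of $N$. Let $a$ be a center of the near part of $z$.

For $r\le k-2$ put $\psi(t)=(t-a)^r/\varphi(t)$, with $\psi(\infty)=0$. On $|t|\ge R/2$ we have $\psi(t)=O(1/|t|)$ and $\psi'(t)=O(1/t^2)$. Hence in far columns
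$$\psi(t)-\psi(\rho)=O\big(|1-t/\rho|/R\big).$$
This follows from the first bound when $|1-t/\rho|\ge\frac12$, and from the mean value theorem otherwise. Testing $z$ against $(t-a)^r-\psi(\rho)\varphi(t)$ now gives
$$\sum_{\rm near}z_t(t-a)^r=\psi(\rho)\sum_{\rm near}z_t\varphi(t)-\sum_{\rm far}z_t\varphi(t)\big(\psi(t)-\psi(\rho)\big)=O(\|F\|/R)=o(N).$$

Move the origin to $a$, keeping the same near and far units and the same functions $F,\varphi$ on the columns. Near units now have $|p_j|\le R$. Put
$$b=\sum_{\rm near}z_tv(t),\qquad \|f\|_\circ=\sum_{\rm near}|z_t||f(t)|.$$
We have shown that $b_r=o(n)$ for $r\le k-2$. So Lemma 4.1, applied to the near part, gives for all $f\in P_k$
$$nJ(f)=O\big(\|f\|_\circ+|f_kb_{k-1}|\big). \tag{10}$$

*Step 2: what the cluster can correct.* Let $g$ minimize $\|g\|_\circ$ among real monic polynomials of degree $k-1$, and call the minimum $s$. By (10), $J(g)=O(s/n)$, and in particular $N=O(s)$. Also $s\le\|\varphi\|_\circ=O(L^{k-1})$, so $J(g)=o(R)$ by (3).

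Sum $z_tg(t)$ over the near columns, and then do the same with $(t-g_{k-2})g(t)$, which has no term in $t^{k-1}$. Since $b_r=o(n)$ for $r\le k-2$, we obtain
$$b_{k-1}=O(s),\qquad b_k=O(Rs). \tag{11}$$

Every $f\in P_k$ also satisfies
$$s|f_{k-1}|=O\big(\|f\|_\circ+Rs|f_k|\big). \tag{12}$$
This is immediate if $f_k=0$ or $|f_{k-1}|\le2kR|f_k|$. Otherwise $f$ has a root $\alpha$ with $|\alpha|\ge|f_{k-1}/f_k|/k>2R$. The polynomial $f/(1-t/\alpha)$ has degree $k-1$ and leading coefficient of modulus at least $|f_{k-1}|/k$. In near columns its modulus is at most $2|f|$. Making it monic and taking real parts gives $\|f\|_\circ\ge s|f_{k-1}|/(2k)$, which proves (12).

Since $R^{k-1}=o(s)$ and $Rs=o(L^k)$, we can choose $B$ with
$$Rs=o(B),\qquad B^{(k-1)/k}=o(s),\qquad B=o(L^k).$$
Let $\mathcal J$ be the set of near units, so that $\|f\|_*=\|f\|_\circ+B|f_k|$. By (10)–(12), condition (6) holds whenever
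$$h_r=o(N)\ \ (r\le k-2),\qquad h_{k-1}=o(s),\qquad h_k=o(B). \tag{13}$$

*Step 3: two distant units.* A far unit with $|p_j|^k\le B$ lies at distance $o(L)$ from the origin, so $|p_j|^{k-1}=O(|F(p_j)|)$. The sum of $|p_j|^k$ over these units is therefore $O(B^{1/k}\|F\|)=o(L^k)$.

The sum of $\epsilon_jp_j^k$ over all far units is $-b_k=o(L^k)$, while some far unit has $|p_j|\ge L/2$. Hence there are far units $j_+$ and $j_-$ with
$$\epsilon_{j_+}p_{j_+}^k>B,\qquad\epsilon_{j_-}p_{j_-}^k<-B.$$

*Step 4: solving the equation.* Let $0\le\tau\le1$, let $q$ lie in a box satisfying (13), and take $\mu,\zeta$ from (7). Define $\lambda(\tau,q)$ as follows.

- On the near units, use $\Psi(\frac12\mathbf 1+\mu)$.
- On the far units other than $j_\pm$, use $\Psi(\tau\mathbf 1)$.
- If $\zeta\ge0$, put $\lambda_{j_+}=\tau+(1-\tau)|\zeta|/|p_{j_+}|^k$ and $\lambda_{j_-}=\tau-\tau|\zeta|/|p_{j_-}|^k$. If $\zeta<0$, exchange the roles of $j_+$ and $j_-$.

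This is a continuous map into $\Omega$, since $2(k+2)+2=m$. The departures of $\lambda_{j_\pm}$ from $\tau$ contribute $\zeta\kappa+\nu$ to $U$, where $\nu_k=0$ and $|\nu_r|\le B^{r/k}$ for $r<k$. Therefore
$$U(\lambda)+E(\lambda)=q+(\tfrac12-\tau)b+\nu+E(\lambda). \tag{14}$$

The following three bounds are uniform, and they do not depend on the choice of box.

- For $r\le k-2$, we have $|b_r|+|\nu_r|+|E_r|=o(N)$, by Step 1 and (3).
- We have $|b_k|+|E_k|=O(Rs)=o(B)$.
- When $\tau$ is 0 or 1, the only possible fractional units are near units and $j_\pm$, and $\Delta(\lambda)\le B$. Then $|\nu_{k-1}|+|E_{k-1}|=O(B^{(k-1)/k})=o(s)$.

Take these bounds as the numbers $h_r$. They satisfy (13).

Choose $\epsilon=\pm1$ with $\epsilon b_{k-1}\ge0$, and set $q_{k-1}=\epsilon(1-2\tau)h_{k-1}$. The free variables are now $\tau$ and the $q_r$ with $r\ne k-1$. For $r\ne k-1$, coordinate $r$ of (14) is nonnegative when $q_r=h_r$ and nonpositive when $q_r=-h_r$. Coordinate $k-1$, multiplied by $\epsilon$, is nonnegative at $\tau=0$ and nonpositive at $\tau=1$.

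By the Poincaré–Miranda theorem, (14) vanishes somewhere. At that point the near units alone contribute at least $n/4$ to both $\sum\lambda_j$ and $\sum(1-\lambda_j)$. This is again the required contradiction. □

## 5. Sequential Importance Sampling

SIS fills the top row from left to right, drawing each entry from a range of values that should allow the table to be completed. The method is simplest when these values form an interval, a property related to Gröbner bases by Chen, Dinwoodie, and Sullivant (2006). With positive column sums the property holds for a linear trend. For higher trends, the size of its failure is as follows.

**Proposition 5.1.** Let $k\ge2$ and $c\ge k+2$, and suppose all column sums are positive. After any initial segment of the top row has been fixed, consecutive feasible values of the next cell differ by at most $\frac12C_kc^\gamma$. For some sample space with positive column sums, two consecutive feasible values of the first cell differ by at least
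$$\frac1{2k}\binom{c-2}{k-1}^{(k-1)/k}.$$

*Proof.* The unfilled columns form a problem of the same kind on at most $c$ consecutive levels. By Proposition 3.2, its tables are connected by moves of degree at most $C_kc^\gamma$. Such a move changes one entry by at most half its degree, so no gap between feasible values is larger than $\frac12C_kc^\gamma$. The second assertion is Proposition 3.1. □

The constant $C_k$ has not been made explicit, and the upper bound gives no estimate of mixing time. The example in Proposition 3.1 uses large column sums. When every column sum is 1 the upper bound still applies, but we do not know the true order in that case.

## References

[1] Chen, Y., Dinwoodie, I., Dobra, A., and Huber, M. (2005). Lattice points, contingency tables, and sampling. *Contemporary Mathematics*, **374**, 65–78.

[2] Chen, Y., Dinwoodie, I. H., and Sullivant, S. (2006). Sequential importance sampling for multiway tables. *Annals of Statistics*, **34**, 523–545.

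[3] Diaconis, P., Graham, R. L., and Sturmfels, B. (1996). Primitive partition identities. *Combinatorics: Paul Erdős is Eighty, Vol. 2*, 173–192.

[4] Diaconis, P., and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics*, **26**, 363–397.

[5] Hara, H., Takemura, A., and Yoshida, R. (2010). On connectivity of fibers with positive marginals in multiple logistic regression. *Journal of Multivariate Analysis*, **101**, 909–925.

[6] Hibi, T., Higashitani, A., Katthän, L., and Okazaki, R. (2012). Toric rings arising from cyclic polytopes. arXiv:1204.5565.

[7] Keevash, P., and Lim, J. (2026). Efficient reconfiguration, polynomial decompositions and approximate counting. arXiv:2611.33120.
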